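# Cloning of weakly correlated quantum state families

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many copies of an unknown thermal state of $N$ qubits are needed to make $k$ more. The Hamiltonian is local and of bounded degree, its terms need not commute, and the temperature is above a constant.

With $m\asymp N$ unknown couplings, the optimal trace-norm loss of an $(n,n+k)$-cloner is of order $\min\{1,k\sqrt m/n\}$, for all $n$, $k$ and $N$. Thus one more copy requires $\Theta(\sqrt N)$ inputs, whereas learning requires $\Omega(N)$. Up to constant factors, this is the Gaussian formula obtained by Matsumoto for classical families with $m$ fixed and $n\to\infty$. Without any parametric model, $N^{1/2+\varepsilon}$ inputs suffice for all states whose cumulants decay at a sufficiently large exponential rate.

The cloner never estimates the whole state. It measures a few qubits of randomly chosen copies, and cancels the damage on average by resetting qubits of other copies. The repair needs further measurements, which are repaired in turn. This branching process can be made subcritical.

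## 1 Introduction

For a family $\mathcal F$ of states, the loss of the best $(n,n+k)$-cloner is
$$
\delta_{n,k}(\mathcal F)=\inf_{\Lambda}\sup_{\rho\in\mathcal F}\big\|\Lambda(\rho^{\otimes n})-\rho^{\otimes(n+k)}\big\|_1 ,
$$
where $\Lambda$ ranges over channels. For probability distributions, this measures the information in $k$ additional observations [2, 3, 4]. Matsumoto [1] treated smooth classical families with $m$ parameters, in the limit $n\to\infty$ with $r=1+k/n$ fixed. He found the local minimax loss
$$
D_m(r)=\|\mathrm N(0,r\mathbf 1_m)-\mathrm N(0,\mathbf 1_m)\|_1 ,
$$
which depends on the family only through $m$, and he proposed an extension to quantum systems.

The quantity $D_m(1+k/n)$ is of order $\min\{1,k\sqrt m/n\}$ [5]. Read literally, it predicts that cloning starts to work at $n\approx\sqrt m$, long before the state can be learned. Local asymptotic normality says nothing about that regime. We prove the prediction for interacting quantum systems.

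Let $T_1,\dots,T_m$ be distinct non-identity Pauli strings on $N$ qubits. Each acts on at most $q$ qubits, and each qubit is acted on by at least one and at most $\Delta$ of them. Put
$$
H_\theta=\sum_j\theta_jT_j,\qquad \rho_\theta=\frac{e^{H_\theta}}{\operatorname{tr}e^{H_\theta}},\qquad \mathcal G_\beta=\{\rho_\theta:\|\theta\|_\infty\le\beta\}.
$$
We show that, for $0<\beta\le\beta_0(q,\Delta)$ and all $n,k\ge1$,
$$
c\min\Big\{1,\frac{k\sqrt m}{n}\Big\}\le\delta_{n,k}(\mathcal G_\beta)\le C\min\Big\{1,\frac{k\sqrt m}{n}\Big\}.\tag{1}
$$
Here $C$ depends only on $q,\Delta$, and $c$ only on $q,\Delta,\beta$. So a small loss $\varepsilon$ requires exactly $\Theta(k\sqrt m/\varepsilon)$ copies. Learning a member of $\mathcal G_\beta$ in trace norm requires $\Omega(m)$ copies, by Assouad's lemma applied to the independent coins of Section 4.4.

The method does not need a Hamiltonian. Place the qubits on a known graph of bounded degree. For a Pauli string $P$, let $\ell(P)$ be the least size of a connected set containing its support, and let $\kappa_P$ be the joint cumulant of its factors. Let $\mathcal W_\lambda$ be the family of all states with $|\kappa_P|\le\lambda^{\ell(P)}$ for every $P$. This family can have exponentially many parameters. We show that, for small $\lambda$,
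$$
\delta_{n,k}(\mathcal W_\lambda)\le C_\lambda\,k\sqrt N\;n^{-1+C/\log(1/\lambda)} .\tag{2}
$$
In both cases the cloner uses only single-qubit measurements and preparations, under classical control.

Earlier quantum results are of two kinds.

- Asymptotically optimal cloners and amplifiers have been found for Gaussian states and in fixed dimension [6, 7, 8].
- Cloning is as hard as learning for pure states [9], for mixed states of bounded rank [10, 11], and for stabilizer states [12].

Fanizza, Grinko, Scharnhorst and Spilecki [10] ask for a natural family of genuinely quantum states for which cloning is easier than learning. By (1), high-temperature Gibbs states are such a family, and the gap is at least quadratic.

The closest classical results are due to Axelrod et al. [13, 14]. They obtain the square-root law for product models. For general exponential families they need $n$ to be large in terms of the dimension. Their procedures read the data without harming it, and then shuffle coordinates or resample given a sufficient statistic. These steps are not available for interacting, non-commuting terms.

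Our argument starts from their observation that damage is diluted when it is placed on a random copy. Local damage to one random copy costs $n^{-1/2}$, and correlated damage to two copies costs $n^{-1}$. The $N$ locations add in quadrature. Plain local measurements therefore cost $\sqrt{N/n}$, which is no better than learning. We cancel the one-copy term, conditionally on the outcome, and this leaves $\sqrt N/n$. The cancellation is affordable because one estimate can be used to repair many copies. A similar reuse of information underlies superbroadcasting [15].

Section 2 collects the facts we need about weakly correlated states. Section 3 constructs a cloner for any family whose cumulants can be sampled locally. Section 4 proves (1) and (2), and Section 5 discusses what remains open.

## 2 Weakly correlated states

Throughout, $V$ is the vertex set of a graph with $N$ vertices and degrees at most $D$, and $B:=\max\{11,2D\}$. Each vertex carries a qubit. The letters $P,Q,R,T$ denote Pauli strings. When a string is used as a set, we mean its support. We write $\langle P\rangle=\operatorname{tr}\rho P$.

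### 2.1 Cumulants and two operations

On the real span of the Pauli strings, define a commutative product by
$$
P\circ Q=\begin{cases}PQ,&P\cap Q=\emptyset,\\ 0,&\text{otherwise.}\end{cases}
$$
Products, inverses, exponentials and logarithms in this algebra refer to $\circ$. Matrix exponentials of Hamiltonians keep their usual meaning. Elements without an $I$-component are nilpotent, so every state can be written uniquely as
$$
2^N\rho=\sum_P\langle P\rangle P=e^{\kappa}=\prod_{P\ne I}(I+\kappa_PP),\qquad \kappa=\sum_{P\ne I}\kappa_PP .\tag{3}
$$
The coefficients $\kappa_P$ are the cumulants. For $A\subset V$, let $\kappa[A]$ be the part of $\kappa$ consisting of strings that meet $A$.

Erasing $A$, that is, replacing it by the maximally mixed state, deletes all strings that meet $A$. This is a homomorphism for $\circ$, so it maps $\rho$ to $\rho\circ e^{-\kappa[A]}$.

If an operation turns $\rho$ into $\rho\circ(I+g)$, where $g$ has no $I$-component, we call $g$ its *defect*. We use two operations.

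**Reset $(P,s)$, with $s=\pm1$.** Replace the qubits of $P$ by the state $2^{-|P|}(I+sP)$. The defect is
$$
d_P+sP,\qquad d_P:=e^{-\kappa[P]}-I .\tag{4}
$$

**Measurement of $T$.** Measure $T$, record the outcome $y=\pm1$, and erase the qubits of $T$. Let $\partial_T$ be the linear map that removes the factor $T$ from strings agreeing with $T$ on its support, and annihilates all other strings. The unnormalized state after the measurement is $\frac12(\rho\circ e^{-\kappa[T]}+y\,\partial_T\rho)$.

The map $\partial_T$ commutes with multiplication by elements supported outside $T$. Since $\rho=e^{\kappa[T]}\circ(\rho\circ e^{-\kappa[T]})$, the defect given $y$ is
$$
g_T^y=\frac{(I+y\,\partial_Te^{\kappa[T]})\circ e^{-\kappa[T]}}{1+y\langle T\rangle}-I .\tag{5}
$$
Here $\langle T\rangle$ is the coefficient of $T$ in $e^{\kappa[T]}$.

Both operations can be carried out by single-qubit measurements and preparations. In a measurement of $T$, only the product of the single-qubit outcomes is kept.

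### 2.2 Hidden classical variables

The first lemma is a form of the polymer criterion of Kotecký–Preiss and Dobrushin [16].

**Lemma 1.** *Let $w_A$, for $\emptyset\ne A\subset V$, be elements of a commutative unital Banach algebra. Suppose $\sum_{A\ni v}2^{|A|}\|w_A\|\le1$ for every $v$. Let $Z_S$ be the sum of $\prod_iw_{A_i}$ over all collections of disjoint subsets $A_i$ of $S$. Then every $Z_S$ is invertible, and $\|Z_SZ_{S\setminus v}^{-1}-1\|\le\frac12$ for $v\in S$.*

**Proof.** Use induction on $|S|$ and the identity
$$
Z_SZ_{S\setminus v}^{-1}-1=\sum_{v\in A\subset S}w_A\,Z_{S\setminus A}Z_{S\setminus v}^{-1}.
$$
The ratio on the right is a product of $|A|-1$ factors, each of norm at most $2$ by the induction hypothesis. ∎

Call $\kappa$, or the corresponding $\rho$, *weakly correlated* if
$$
\sum_{P\ni v}11^{|P|}|\kappa_P|\le1\qquad(v\in V).\tag{6}
$$

Separability of high-temperature states was proved in [17]. Expansions in a frame of product states go back to [18], and are combined with a cluster expansion in [19]. We need a version that includes a variance bound.

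**Lemma 2.** *If $\kappa$ satisfies (6), then $\rho=2^{-N}e^\kappa$ is a state. Moreover, there are a probability distribution $\nu$, pure product states $\tau_\xi$, and real functions $h_P(\xi)$ for $P\neq I$, such that*
$$
\rho=\mathrm E_\nu\tau_\xi,\qquad \rho\circ P=\mathrm E_\nu[h_P\tau_\xi],\qquad \mathrm E_\nu h_P=0,
$$
*and, for all real $f_P$,*
$$
\mathrm E_\nu\Big(\sum_Pf_Ph_P\Big)^2\le\sum_P11^{|P|}f_P^2 .\tag{7}
$$

**Proof.** Let $\chi_1,\chi_2,\chi_3$ be the nontrivial characters of $\mathbb Z_2^2$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. For $\xi\in(\mathbb Z_2^2)^V$ put
$$
\tau_\xi=\bigotimes_v\tfrac12\Big(I+3^{-1/2}\sum_i\chi_i(\xi_v)\sigma_i\Big).
$$
Each string $P$ corresponds to a character $\chi_P$. With $\phi_P=3^{|P|/2}\chi_P$, the uniform average of $\phi_P\tau_\xi$ is $2^{-N}P$.

Give the functions of $\xi$ the norm $\|\sum_Rb_R\chi_R\|=\sum_R3^{|R|}|b_R|$. It is submultiplicative and dominates the supremum norm. Put $w_A=\sum_{\operatorname{supp}P=A}\kappa_P\phi_P$. Since $6\sqrt3<11$, Lemma 1 applies. Each $Z_S$ is therefore positive. It depends only on $\xi_S$ and has uniform average $1$.

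Let $\nu$ have density $Z_V$, and put $h_P=\phi_PZ_{V\setminus P}/Z_V$. The formulas for $\rho$ and $\rho\circ P$ follow from (3). Lemma 1 gives $\|h_P\|\le11^{|P|}$.

Now $\mathrm E_\nu[h_P\chi_R]$ is the uniform average of $\phi_PZ_{V\setminus P}\chi_R$. It vanishes unless $R$ agrees with $P$ on the support of $P$, and its modulus is at most $3^{|P|/2}$. Taking $R=I$ gives $\mathrm E_\nu h_P=0$. In general,
$$
\sum_P|\mathrm E_\nu h_P\chi_R|\le(1+\sqrt3)^{|R|}\le3^{|R|}.
$$
Hence $\sum_P|\mathrm E_\nu h_Ph_Q|\le\|h_Q\|\le11^{|Q|}$. Inequality (7) follows from $2|f_Pf_Q|\le f_P^2+f_Q^2$. ∎

### 2.3 Defects on randomly chosen copies

Let $r_v(A)$ be the largest distance from $v$ to a point of $A$, and put
$$
\omega_v(A)=B^{|A|+r_v(A)} .
$$
Note that $\omega_u(A)\le B^{\operatorname{dist}(u,v)}\omega_v(A)$. For a tensor $F=\sum F_{P_1\cdots P_p}P_1\otimes\cdots\otimes P_p$ of non-identity strings, put
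$$
|F|_v=\sum|F_{P_1\cdots P_p}|\prod_i\omega_v(P_i).
$$

Define $\mathcal P_n(P_1\otimes\cdots\otimes P_p)$ as follows. In $\rho^{\otimes n}$, replace the factors at distinct positions $i_1,\dots,i_p$ by $\rho\circ P_1,\dots,\rho\circ P_p$, and average over all ordered choices of positions. Extend $\mathcal P_n$ linearly. For a scalar $F$, regarded as a tensor of order $0$, put $\mathcal P_n(F)=F\rho^{\otimes n}$ and $|F|_v=|F|$.

**Lemma 3.** *Let $\rho$ be weakly correlated, and let $F_v$ ($v\in V$) be tensors of order $p$, where $1\le p\le n$. Then*
$$
\Big\|\sum_v\mathcal P_n(F_v)\Big\|_1\le\Big(\frac pn\Big)^{p/2}\Big(2\sum_v|F_v|_v^2\Big)^{1/2}.
$$

**Proof.** Let $F=\sum_vF_v$. By Lemma 2,
$$
\mathcal P_n(F)=\mathrm E_{\nu^{\otimes n}}[U\,\tau_{\xi^1}\otimes\cdots\otimes\tau_{\xi^n}],
$$
where $U$ is the average of $\sum F_{P_1\cdots P_p}\prod_lh_{P_l}(\xi^{i_l})$ over the positions. So the trace norm is at most $(\mathrm EU^2)^{1/2}$.

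Terms with different sets of positions are orthogonal, because the $h_P$ are centred. Inequality (7) compares two positive matrices, so it passes to tensor powers. Therefore
$$
\mathrm EU^2\le\binom np^{-1}\sum11^{|P_1|+\dots+|P_p|}F_{P_1\cdots P_p}^2 .
$$
For every $P_1\neq I$ we have $\sum_vB^{-2r_v(P_1)}\le\sum_{t\ge0}D^tB^{-2t}\le2$. By Cauchy–Schwarz in $v$, the sum in the last display is at most $2\sum_v|F_v|_v^2$. Finally, $\binom np\ge(n/p)^p$. ∎

## 3 Locally samplable family

### 3.1 Settings and description of results

Fix $n$, and numbers $L,M\ge1$. A *sampling scheme* for $\mathcal F$ is a countable set of *atoms*. Each atom $a$ has:

- a string $P_a\ne I$;
- a number $\pi_a>0$;
- an integer $\ell_a$, and a connected set $U_a\supset P_a$ with $|U_a|\le\ell_a$;
- a classical randomized algorithm, called its *sampler*.

None of these depends on $\rho$. We require three conditions.

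**(S1)** For every $v\in V$, $\ \sum_{a:\,v\in U_a}\pi_aB^{5\ell_a}\le1$.

**(S2)** For every $\rho\in\mathcal F$, there are $x_a\in[-\frac12,\frac12]$ with $\kappa=\sum_a\pi_a^2x_aP_a$.

**(S3)** The sampler of $a$ requests measurements of strings, each contained in a connected subset of $U_a$ with at most $L$ vertices. It then outputs a sign. When the requests are answered on independent copies of $\rho\in\mathcal F$, the mean $\tilde x_a$ of the sign and the number $R_a$ of requests satisfy
$$
|\tilde x_a-x_a|\le\frac1n,\qquad\sum_{i\ge1}\Pr\{R_a\ge i\}^{1/2}\le M\ell_a .
$$

By (S1) and (S2), every member of $\mathcal F$ is weakly correlated. We shall prove that, with an absolute constant $C$,
$$
\delta_{n,k}(\mathcal F)\le C\,M^4B^{8L}\,\frac{k\sqrt N}{n}.\tag{8}
$$

### 3.2 Measurement with repair

By (S2), the defects $d_P$ and $g_T^y$ are power series in the variables $x_a$, with known coefficients. Write such a series as $f=\sum f_{\gamma,P}\,x^\gamma P$, where $\gamma$ is a multi-index over the atoms.

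Put $\ell(\gamma)=\sum_a\gamma_a\ell_a$. Let $r_v(\gamma,P)$ be $r_v$ of the union of $P$ and the sets $U_a$ with $\gamma_a>0$. Define
$$
[f]_v=\sum|f_{\gamma,P}|\,4^{\ell(\gamma)}B^{2|P|+2r_v(\gamma,P)} .
$$
For each string $T$ that a sampler can request, fix a vertex $v_T\in T$. Then $\omega_{v_T}(T)\le B^{2L}$.

**Lemma 4.** *Let $\rho\in\mathcal F$. A reset or measurement on a set $A$ has a defect $g$ with $|g|_v\le3\omega_v(A)$ for every $v$.*

*Moreover, for each $T$ that can be requested and each $y$, there is a series $c=c_T^y$, independent of $\rho$ and without $I$-component, such that*
$$
c+\sum_{\gamma,P}|c_{\gamma,P}|\,d_P=-g_T^y,\qquad[c]_{v_T}\le2B^{4L}.\tag{9}
$$

**Proof.** The auxiliary norm
$$
[f]_*=\sum|f_{\gamma,P}|(4B^2)^{\ell(\gamma)}B^{2|P|}
$$
is submultiplicative, and $\partial_T$ does not increase it. By (S1), $[\kappa[A]]_*\le|A|$. Hence $[d_P]_*\le e^{|P|}$.

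The series for $\langle T\rangle$ has norm at most $B^{-2|T|}e^{|T|}\le\frac12$. So (5) gives $[g_T^y]_*\le4e^{2|T|}$.

Let $f$ be either of these two series, and let $A$ be the support of the operation. Every atom occurring in $f$ meets $A$. Thus every monomial $x^\gamma Q$ of $f$ satisfies $r_v(\gamma,Q)\le r_v(A)+\ell(\gamma)$. It follows that
$$
[f]_v\le B^{2r_v(A)}[f]_*,\qquad |f(x)|_v\le B^{r_v(A)}[f]_* .
$$
The second inequality and (4) give the first assertion, since $4e^{2t}\le3\cdot11^t$ for $t\ge1$.

The first inequality gives $[d_P]_v\le\frac12[x^\gamma P]_v$ for every $\gamma$, and $[g_T^y]_{v_T}\le\omega_{v_T}(T)^2\le B^{4L}$. Therefore
$$
c\mapsto-g_T^y-\sum|c_{\gamma,P}|d_P
$$
is a contraction with constant $\frac12$ on the Banach space of real series without $I$-component, normed by $[\,\cdot\,]_{v_T}$. Its fixed point satisfies (9). ∎

Put $G=\lceil8M^2B^{4L}\rceil$. We define a recursive procedure $\mathrm{Call}(T)$. Each of its operations acts on a copy that the procedure has not used before.

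**(I)** Measure $T$ on one copy, and let $y$ be the outcome.

**(II)** With $c=c_T^y$, select the pair $(\gamma,P)$ with probability $|c_{\gamma,P}|/G$. These probabilities sum to at most $\frac14$. With the remaining probability, go to (IV).

**(III)** For each atom $a$, run its sampler $\gamma_a$ times, answering every request $T'$ by $\mathrm{Call}(T')$. Let $s$ be the product of all the resulting signs and $\operatorname{sgn}c_{\gamma,P}$. Apply Reset $(P,s)$ to $G$ copies.

**(IV)** Return $y$.

We first study this procedure on an unlimited supply of independent copies of $\rho\in\mathcal F$. The value returned by a call is fixed in (I), before its repair starts. So the nested calls form a well-defined tree, and each sampler receives independent outcomes with the correct law.

The *weight, seen from $v$,* of an operation on $A$ is $3\omega_v(A)$. It is known to the cloner, and it bounds the defect by Lemma 4.

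**Lemma 5.** *The total weight of $\mathrm{Call}(T)$ and all its descendants, seen from $v_T$, has $L^2$-norm at most*
$$
\Gamma:=32MB^{4L}.
$$
*In particular, the procedure terminates almost surely.*

**Proof.** Count only the first $h$ generations of calls, together with their resets. Let $\Gamma^{(h)}$ be the supremum over $T$ of the corresponding $L^2$-norm, with $\Gamma^{(0)}=0$.

Consider one run of the sampler of $a$. Whether it makes an $i$-th request, and which string it requests, are decided before that call starts. By Minkowski's inequality and (S3), the weights of its calls, each seen from its own base vertex, have a sum of $L^2$-norm at most $M\ell_a\Gamma^{(h)}$.

If $(\gamma,P)$ is selected, moving all these base vertices to $v=v_T$ costs a factor at most $B^{r_v(\gamma,P)}$. Separate the measurement, the resets and the nested calls. Using $\ell(\gamma)^2\le4^{\ell(\gamma)}$ and (9), we get
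$$
\Gamma^{(h+1)}\le3B^{2L}+3\big(2B^{4L}G\big)^{1/2}+M\Big(\frac{2B^{4L}}G\Big)^{1/2}\Gamma^{(h)}
\le16MB^{4L}+\tfrac12\Gamma^{(h)} .
$$
Monotone convergence completes the proof. ∎

For each atom, fix $v_a\in U_a$. We now define an instrument $\mathrm{Draw}(a)$ on $n$ systems.

1. Put the systems in a uniformly random order. Successive operations use successive systems.
2. Run the sampler of $a$, answering its requests by calls, and return its sign.
3. If the next operation would bring the total weight seen from $v_a$ above $\sqrt n$, stop instead and return $+1$.

At most $\sqrt n$ systems are used, so the instrument is defined on every input. Let $\mathcal C_a^s$ be its completely positive map for the returned value $s$. Put
$$
u_a(s)=\frac{1+sx_a}2\ge\frac14,\qquad\Gamma_a=B^{\ell_a}\ell_aM\Gamma .
$$

**Lemma 6.** *For $\rho\in\mathcal F$, there are tensors $F_{a,p}^s$ of order $p$ such that*
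$$
\mathcal C_a^s(\rho^{\otimes n})-u_a(s)\rho^{\otimes n}=\sum_{p=0}^n\mathcal P_n(F_{a,p}^s),\qquad
|F_{a,p}^s|_{v_a}\le\frac{3\Gamma_a^2\,n^{p/2-1}}{p!},
$$
*and $F_{a,0}^++F_{a,0}^-=0$.*

**Proof.** Couple the draw with its unstopped version on an unlimited supply of copies. Let $S$ be the total weight of the unstopped version, seen from $v_a$. As in Lemma 5, $\mathrm ES^2\le\Gamma_a^2$. The two versions agree when $S\le\sqrt n$.

Condition on the outcomes and selections made in the stopped draw. The used copies are then in the product of the states $\rho\circ(I+g_i)$, where $g_i$ is the defect of the $i$-th operation. Their positions are uniformly random. Expanding the product gives the stated identity, with
$$
F_{a,0}^s=\Pr\{\text{return }s\}-u_a(s),\qquad
F_{a,p}^s=\mathrm E\Big[1_{\{\text{return }s\}}\sum_{i_1<\dots<i_p}g_{i_1}\otimes\cdots\otimes g_{i_p}\Big].
$$

*The case $p=0$.* The two values sum to zero. Each has modulus at most $\Pr\{S>\sqrt n\}+1/n\le(\Gamma_a^2+1)/n$.

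*The case $p\ge2$.* The norm is at most $\mathrm E\min\{S,\sqrt n\}^p/p!\le\Gamma_a^2n^{p/2-1}/p!$.

*The case $p=1$.* Replacing the stopped draw by the unstopped one changes $F_{a,1}^s$ by at most
$$
2\mathrm E[S\,1_{\{S>\sqrt n\}}]\le2\Gamma_a^2n^{-1/2}.
$$

In the unstopped draw, group each measurement with the resets made in step (III) of the same call. Consider one call in the tree. Condition on its existence, on its string $T$ and outcome $y$, and on the sign finally returned by the draw. None of these depends on steps (II) and (III) of that call. By (4) and (9), the conditional mean of the total defect of its group is
$$
g_T^y+\sum_{\gamma,P}\big(|c_{\gamma,P}|\,d_P+c_{\gamma,P}\,\tilde x^\gamma P\big)
=\sum_{\gamma,P}c_{\gamma,P}(\tilde x^\gamma-x^\gamma)P .
$$
Since $|\tilde x^\gamma-x^\gamma|\le\ell(\gamma)/n$, the right side has $|\cdot|_{v_T}$-norm at most $2B^{4L}/n$. Seen from $v_a$, its norm is therefore at most $B^{4L}/n$ times the weight of the measurement.

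We may sum over all calls, because $\mathrm ES<\infty$. The result has norm at most $B^{4L}\mathrm ES/n\le\Gamma_a^2/n$. Hence $|F_{a,1}^s|_{v_a}\le3\Gamma_a^2n^{-1/2}$. ∎

### 3.3 Cloner using the repaired measurements

The $(n,n+1)$-cloner is as follows.

**(I)** Mark each atom $a$ independently with probability $\pi_a$. Give each marked atom an independent uniform time in $[0,1]$. Only finitely many atoms are marked, since $\sum_a\pi_a\le N$.

**(II)** In the order of these times, apply $\mathrm{Draw}(a)$ to the $n$ input systems, and record the returned sign $w_a$. Put $w_a=0$ for unmarked atoms. Different draws may use the same systems.

**(III)** Prepare a new system in the state
$$
\hat\rho(w)=2^{-N}\exp\Big(\sum_a\pi_aw_aP_a\Big),
$$
and discard $w$.

By (S1) and Lemma 2, $\hat\rho(w)$ is a mixture of pure product states for every $w$.

**Theorem 7.** *If $\mathcal F$ has a sampling scheme, then (8) holds for every $k$.*

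**Proof.** It suffices to treat $k=1$. For general $k$, apply the cloner $k$ times to the same $n$ systems, and use the triangle inequality.

Step (II) is a Markov evolution of the $n$ systems together with the classical register $w$, which starts at $0$. At time $t$, an atom with $w_a=0$ is drawn at rate $\pi_a/(1-\pi_at)$. The total rate is bounded. Denote the generator by $\mathcal L_t$, and the joint state by $\Omega_t$.

We compare $\Omega_t$ with $\Omega_t^0=q_t\otimes\rho^{\otimes n}$. Under $q_t$, the $w_a$ are independent, with
$$
q_t\{w_a=s\}=t\,\pi_au_a(s)\qquad(s=\pm1).
$$
The path $\Omega_t^0$ is the evolution obtained when each $\mathcal C_a^s$ is replaced by $u_a(s)$ times the identity map. Thus the component of $\mathcal L_t\Omega_t^0-\dot\Omega_t^0$ at the register value $w$ is $q_t(w)Y_t(w)$, where
$$
Y_t(w)=\sum_{a:\,w_a\ne0}\frac{\mathcal C_a^{w_a}(\rho^{\otimes n})-u_a(w_a)\rho^{\otimes n}}{t\,u_a(w_a)} .
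$$
Duhamel's formula and the contractivity of channels give
$$
\|\Omega_1-\Omega_1^0\|_1\le\int_0^1\mathrm E_{q_t}\|Y_t(w)\|_1\,dt .\tag{10}
$$

Put $\Gamma_*=M\Gamma$. Since $\ell^4\le B^\ell$, condition (S1) implies, for every $v$,
$$
\sum_{a:\,v_a=v}\pi_a\Gamma_a^2\le\Gamma_*^2,\qquad\sum_{a:\,v_a=v}\pi_a\Gamma_a^4\le\Gamma_*^4 .
$$
Insert the expansion of Lemma 6 into $Y_t$.

The part of order $0$ is $\rho^{\otimes n}$ times a sum of independent random variables. They are centred, because $F_{a,0}^++F_{a,0}^-=0$. The variance of the sum is at most
$$
\sum_a\frac{\pi_a}t\sum_s\frac{(F_{a,0}^s)^2}{u_a(s)}\le\frac{72N\Gamma_*^4}{t\,n^2}.
$$

For the part of order $p\ge1$, group the atoms according to $v_a$. By independence,
$$
\mathrm E_{q_t}\Big(\sum_{a:\,v_a=v}1_{\{w_a\ne0\}}\Gamma_a^2\Big)^2\le2t\,\Gamma_*^4 .
$$
Lemma 3 and Jensen's inequality bound the expected trace norm of this part by
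$$
\Big(\frac pn\Big)^{p/2}\cdot\frac4t\cdot\frac{3n^{p/2-1}}{p!}\cdot(4tN\Gamma_*^4)^{1/2}
=\frac{24\,p^{p/2}}{p!}\cdot\frac{\Gamma_*^2\sqrt N}{n\sqrt t}.
$$
The series $\sum_pp^{p/2}/p!$ and the integral $\int_0^1t^{-1/2}dt$ converge. So (10) is at most $C\Gamma_*^2\sqrt N/n$.

Finally, apply step (III) to $\Omega_1^0$. Under $q_1$, the cumulants of $\hat\rho(w)$ belonging to different strings are independent. Since $\mathrm Ew_a=\pi_ax_a$, their means are the cumulants of $\rho$. The product in (3) is affine in each cumulant, so $\mathrm E_{q_1}\hat\rho(w)=\rho$.

Step (III) therefore maps $\Omega_1^0$ exactly to $\rho^{\otimes(n+1)}$. As $\Gamma_*^2=2^{10}M^4B^{8L}$, this proves (8). ∎

## 4 Gibbs family and non-parametric family

### 4.1 Cluster expansion and its inverse

For the Gibbs family, join two qubits when some $T_j$ acts on both, so that $D\le q\Delta$. A set of terms is *connected* if its overlap graph is connected. At most $(eq\Delta)^s$ connected sets of $s$ terms contain a given term.

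Put $\mu_j=\operatorname{tr}\rho_\theta T_j$. In Sections 4.1 and 4.2, constants depend only on $q$ and $\Delta$.

The next lemma expresses the cumulants through the measurable quantities $\mu_j$. Inversion of the cluster expansion is also the basis of the Hamiltonian learning algorithm in [20].

**Lemma 8.** *There are $K,\beta_1>0$ such that, for $\|\theta\|_\infty\le\beta_1$, we have $\|\mu\|_\infty\le2\|\theta\|_\infty$ and*
$$
\kappa_P=\sum_{\alpha\ne0}k_{P,\alpha}\,\mu^\alpha,\qquad|k_{P,\alpha}|\le K^{|\alpha|}.
$$
*The series converges absolutely. The coefficient $k_{P,\alpha}$ vanishes unless some connected set of at most $2|\alpha|$ terms contains all terms occurring in $\alpha$ and covers $P$.*

**Proof.** For complex $|\theta_j|\le R_0$ and $|z_{v,i}|\le1$, define
$$
\Xi(\theta,z)=2^{-N}\operatorname{tr}\Big[e^{H_\theta}\bigotimes_v\Big(I+\sum_iz_{v,i}\sigma_i\Big)\Big].
$$
Write $e^{H_\theta}=\sum_SE_S$, where $E_S$ collects the words of the exponential series that use exactly the terms in $S$. Then $\|E_S\|\le(e^{R_0}-1)^{|S|}$, and $E_S$ factorizes over the connected components of $S$.

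Hence $\Xi$ has the form $Z_V$ of Lemma 1. The weight $w_A$ is a sum over connected $S$ with total support $A$, and each summand has modulus at most $4^{|A|}(e^{R_0}-1)^{|S|}$. The hypothesis of Lemma 1 holds if $R_0$ is a small enough constant.

It follows that $\log\Xi$ is analytic. Its modulus is at most the number of qubits on which some term with $\theta_j\neq0$ acts.

For $P\ne I$, the cumulant $\kappa_P$ is the coefficient of the corresponding monomial $z^P$ in $\log\Xi$. Also, $\mu_j=\partial_{\theta_j}\log\Xi(\theta,0)$.

To find the coefficient of $\theta^\alpha z^P$, set all couplings outside $\alpha$ to zero. Then $\log\Xi$ is a sum over components, and does not depend on $z_v$ for uncovered $v$. So the coefficient vanishes unless the terms of $\alpha$ are connected and cover $P$. By Cauchy's estimate, its modulus is at most $q|\alpha|R_0^{-|\alpha|}$.

Counting connected sets, we obtain
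$$
\kappa_P=\sum_{\alpha\ne0}b_{P,\alpha}\theta^\alpha,\qquad
\mu_j=\theta_j+\sum_{|\alpha|\ge2}a_{j,\alpha}\theta^\alpha .\tag{11}
$$
In each series, the coefficients of degree $d$ have absolute sum at most $K_1^d$. The coefficient $a_{j,\alpha}$ vanishes unless $j$ and the terms of $\alpha$ together form a connected set. The linear part of $\mu_j$ is $\theta_j$ because the $T_j$ are distinct non-identity strings.

Now iterate $\theta_j=\mu_j-\sum_\alpha a_{j,\alpha}\theta^\alpha$. This gives a power series in $\mu$, indexed by rooted trees whose vertices are labelled by terms. Each leaf contributes one factor $\mu_l$. Each internal vertex has at least two children, and its label forms a connected set with theirs. A tree with $d$ leaves has fewer than $2d$ vertices.

The series is majorized by the solution $t(u)$ of
$$
t=u+\sum_{d\ge2}(K_1t)^d,\qquad t(0)=0,
$$
which is analytic at $0$. On a small cube, the nonlinear part of $\mu(\theta)$ is a contraction in the supremum norm. So, for a small enough $\beta_1$, the series converges to $\theta$, and $\|\mu\|_\infty\le2\|\theta\|_\infty$.

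Substitute this series into the expansion of $\kappa_P$ in (11). The result is majorized by $\sum_{d\ge1}(K_1t(u))^d$, which gives the bound on $k_{P,\alpha}$. The labels of each resulting forest give the required connected set. ∎

### 4.2 Cloner for the Gibbs family

We use the following result of Nacu and Peres [21, Theorem 2 and Proposition 21].

> Let $f:J\to(0,1)$ be real analytic on a closed interval $J\subset(0,1)$. There is an algorithm which, from independent tosses of a coin with unknown parameter $p\in J$, produces a coin with parameter exactly $f(p)$. The number of tosses has an exponential tail, uniformly in $p\in J$.

**Theorem 9.** *There is $\beta_0(q,\Delta)>0$ such that the upper bound in (1) holds for $\beta\le\beta_0$.*

**Proof.** Take an atom $a=(\alpha,P)$ for each nonzero $k_{P,\alpha}$. Let $U_a$ be the total support of a connected set given by Lemma 8, and put $\ell_a=2q|\alpha|$. For a small constant $r\in(0,1)$, put
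$$
\pi_a^2=|k_{P,\alpha}|\,r^{|\alpha|},\qquad x_a=\operatorname{sgn}(k_{P,\alpha})\,(\mu/r)^\alpha .
$$

For each $v$, at most $K_2^d$ atoms with $|\alpha|=d$ have $v\in U_a$. Thus the sum in (S1) is at most
$$
\sum_{d\ge1}K_2^d(Kr)^{d/2}B^{10qd},
$$
which is at most $1$ for small $r$. Fix such an $r$, and let $\beta_0=\min\{\beta_1,r/4\}$. Then $|\mu_j|\le r/2$, so (S2) holds.

Apply the Nacu–Peres theorem to $f(p)=\frac12+(p-\frac12)/r$ on $|p-\frac12|\le r/4$. It turns measurements of $T_j$ into a sign with mean exactly $\mu_j/r$. The sampler of $a$ multiplies $|\alpha|$ independent signs of this kind and $\operatorname{sgn}k_{P,\alpha}$. Thus $\tilde x_a=x_a$.

The uniform exponential tail gives $\Pr\{R_a\ge i\}\le\min\{1,e^{|\alpha|-c_1i}\}$ for a constant $c_1>0$. Hence (S3) holds with $L=q$ and a constant $M$.

Theorem 7, together with $N\le qm$ and $\delta_{n,k}\le2$, gives the assertion. ∎

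Local terms that are not Pauli strings are covered as well. Expanding them in Pauli strings changes $m$ and $\Delta$ by at most a factor $4^q$.

### 4.3 Cloner for the non-parametric family

In the definition of $\mathcal W_\lambda$, we set $\lambda^{\ell(P)}=0$ when no connected set contains $P$. In this subsection, constants depend only on $D$ unless stated otherwise.

**Theorem 10.** *There are $\lambda_0,C>0$ such that, for $0<\lambda\le\lambda_0$ and $n\ge2$, inequality (2) holds with $C_\lambda=C\log^4(1/\lambda)$.*

**Proof.** Take one atom for each $P\neq I$ with $\ell=\ell(P)<\infty$. Let $U_a$ be a smallest connected set containing $P$, and put
$$
\ell_a=\ell,\qquad\pi_a^2=r^\ell,\qquad x_a=\kappa_P/r^\ell .
$$
At most $(4eD)^\ell$ atoms of size $\ell$ have a given vertex in $U_a$. So (S1) holds for a small constant $r\le\frac14$.

Let $\lambda_0=r^2$. Then $|x_a|\le\lambda^{\ell/2}\le\frac14$, which gives (S2). Put
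$$
L=\lceil2\log n/\log(1/\lambda)\rceil .
$$
If $\ell>L$, then $|x_a|\le1/n$, and the sampler simply outputs a fair sign.

Suppose $\ell\le L$. Work in the algebra spanned by the restrictions $Q$ of $P$ to subsets of its support. Use the $\ell^1$-norm of the coefficients, which is submultiplicative.

Let $X=\sum_Q\langle Q\rangle Q$. Then $\log X=\sum_{Q\ne I}\kappa_QQ$ has norm at most $\ell$, and so $\|X^{-1}\|\le e^L$.

Form independent unbiased estimates $X_0,\dots,X_\ell$ of $X$, using $J$ measurements for each non-identity coefficient of each estimate. Put
$$
Y=\log X_0+\sum_{p=1}^\ell\frac{(-1)^{p-1}}p\prod_{i=1}^p\big(X_0^{-1}\circ(X_i-X_0)\big).
$$
By independence and nilpotency,
$$
\mathrm E[Y\mid X_0]=\log X_0+\log(X_0^{-1}\circ X)=\log X .
$$
The sampler outputs a sign whose conditional mean is $Y_P/r^\ell$, clipped to $[-1,1]$. Here $Y_P$ is the coefficient of $P$ in $Y$.

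Let $\epsilon=(r/e)^L/100$. If $\|X_i-X\|\le\epsilon$ for all $i$, then $\|X_0^{-1}\|\le2e^L$ and $\|Y-\log X\|\le r^L/10$. In that case no clipping occurs. By Hoeffding's inequality, the opposite event has probability at most
$$
(L+1)2^{L+1}\exp(-J\epsilon^24^{-L}/2).
$$
In all cases $\|X_i\|\le2^L$ and $\|X_0^{-1}\|\le(L+1)2^{L^2}$, so $\|Y\|\le e^{C'L^3}$.

Taking $J=\lceil C_1^L\log n\rceil$ with a large constant $C_1$ therefore makes the clipping bias at most $1/n$. Thus (S3) holds with $M=2^{L+1}J$.

Since $\log n\le L\log(1/\lambda)$, we have $M^4B^{8L}\le C_2^L\log^4(1/\lambda)$. Theorem 7 and the definition of $L$ give (2). ∎

Here are two classes of states to which Theorem 10 applies.

*Partly erased Gibbs states.* By (11), $\mathcal G_\beta\subset\mathcal W_\lambda$ for small $\beta$, with $\lambda=(2K_1\beta)^{1/q}$. Erasing qubits only sets some cumulants to zero. So these states remain in $\mathcal W_\lambda$ after an arbitrary, unknown set of qubits is erased.

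*Noisy shallow circuits.* Apply $t\ge1$ layers of unknown nearest-neighbour channels to an unknown product state. Regions with disjoint $t$-neighbourhoods are then independent. Call a string *indecomposable* if it cannot be split into two strings with disjoint $t$-neighbourhoods.

The sum $\sum_P\langle P\rangle z^P$ has the form $Z_V$ of Lemma 1, where the sets $A$ are the $t$-neighbourhoods of indecomposable strings. The hypothesis of that lemma holds when $z$ is smaller than a constant depending on $D$ and $t$. As in Lemma 8, we get $|\kappa_P|\le C_{D,t}^{|P|}$. Moreover, $\kappa_P=0$ unless $P$ is indecomposable, in which case $\ell(P)\le2t|P|$.

A final depolarizing noise that shrinks Bloch vectors by a factor $\eta$ multiplies $\kappa_P$ by $\eta^{|P|}$. For small $\eta$, the output therefore lies in $\mathcal W_\lambda$ with $\lambda=(C_{D,t}\,\eta)^{1/(2t)}$.

### 4.4 Minimax property

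The lower bound is a version of the argument for product models in [14]. We include it to cover all $n$ and $k$.

**Theorem 11.** *The lower bound in (1) holds for every $\beta>0$.*

**Proof.** Choose $m'\ge m/(q\Delta)$ terms with disjoint supports, and set all other couplings to zero. Measuring these terms turns $\rho_\theta$ into $m'$ independent signs with means $\tanh\theta_j$. Resets reverse this conversion. It is therefore enough to bound the loss $\delta'_{n,k}$ of this classical family.

The loss $\delta'_{n,k}$ is nonincreasing in $n$ and nondecreasing in $k$, and $\delta'_{n,2k}\le2\delta'_{n,k}$. Let $n'$ be the odd member of $\{n,n+1\}$, and let $k'=\min\{k,n'\}$. Then
$$
\delta'_{n,k}\ge\tfrac12\delta'_{n',2k'} .
$$

Put $b=\min\{\tanh\beta,\frac14\}$ and $a=b/\sqrt{n'}$. Give the coins independent, uniformly chosen means $\pm a$. For odd $i$, let $s_i$ be the probability that the majority of $i$ tosses has the sign of the mean. If $i=2l-1<3n'$, then
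$$
s_{i+2}-s_i=a\binom{2l-1}l\Big(\frac{1-a^2}4\Big)^l\ge\frac{a(1-a^2)^l}{4\sqrt l}\ge\frac b{7n'} .
$$
Also, $\frac12\le s_i\le\frac12+\frac12a\sqrt i\le\frac34$ for $i\le3n'$. So $s=s_{n'}$ and $s'=s_{n'+2k'}$ lie in $[\frac12,\frac34]$, and
$$
s'-s\ge\frac{bk'}{7n'}.
$$

Given $n'$ observations, the signs of the means are independent a posteriori, and majority is the best guess for each. Under any guessing rule, the number of correct guesses is thus stochastically at most $\mathrm{Bin}(m',s)$.

This applies to the rule that first clones and then takes majorities. With $n'+2k'$ genuine observations, majorities give $\mathrm{Bin}(m',s')$ correct guesses. Consequently,
$$
\delta'_{n',2k'}\ge2\max_t\big(\Pr\{\mathrm{Bin}(m',s')\ge t\}-\Pr\{\mathrm{Bin}(m',s)\ge t\}\big).
$$
The appendix shows that, for $\frac12\le s\le s'\le\frac34$ and an absolute $c_0>0$,
$$
\max_t\big(\Pr\{\mathrm{Bin}(m',s')\ge t\}-\Pr\{\mathrm{Bin}(m',s)\ge t\}\big)\ge c_0\min\{1,\sqrt{m'}(s'-s)\}.\tag{12}
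$$
Since $k'/n'\ge\frac12\min\{1,k/n\}$, the lower bound in (1) follows. ∎

The family $\mathcal W_\lambda$ contains $N$ independent coins with means in $[-\lambda,\lambda]$. The same proof gives $\delta_{n,k}(\mathcal W_\lambda)\ge c_\lambda\min\{1,k\sqrt N/n\}$. So the exponent of $n$ in (2) is optimal in the limit $\lambda\to0$.

## 5 Discussion

Theorems 9 and 11 show that Matsumoto's formula gives the order of the cloning loss for every high-temperature Gibbs family, at every sample size. Neither the interactions nor their non-commutativity affect this order.

We have not determined the sharp constant in (1) or the best exponent in (2), and we have not bounded the classical computation time of the cloner. The threshold $\beta_0$ is not optimized. The states covered here are separable by Lemma 2, although they do not in general commute with one another.

It would be interesting to reach entangled thermal states, for example spin chains at arbitrary fixed temperature. This would require a repair built on recovery maps in place of resets.

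## Appendix A. Proof of (12)

Take $t=\lceil m's\rceil$, so that $1\le t\le m'$. Then
$$
\frac{d}{du}\Pr\{\mathrm{Bin}(m',u)\ge t\}=m'\Pr\{\mathrm{Bin}(m'-1,u)=t-1\}.
$$
Suppose $s\le u\le\min\{s',\,s+m'^{-1/2}\}$. Then $u\in[\frac12,\frac34]$, and $t-1$ is within $\sqrt{m'}+1$ of the mean $(m'-1)u$.

By Stirling's formula, the probability on the right is at least $c_0/\sqrt{m'}$. Bounded values of $m'$ are covered by decreasing $c_0$. Integrating over this interval of $u$, and using monotonicity on the rest of $[s,s']$, proves (12). ∎
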